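# Convergence of cluster-based probability models in total variation under a condition on the cell widths

Claude

*Autonomous unpublished manuscript*

## Abstract

The cluster-based probability model of Popat and Picard places one kernel on each cell of a clustering, with widths equal to the cell's standard deviations times a common factor $\gamma$. Their convergence proof treats one set at a time, with partitions fixed in advance and kernels confined to their cells. We prove almost sure convergence in total variation, for every density and every kernel, when $\gamma$ is selected from the data and the logarithms of the cell widths satisfy a concentration condition.

The condition holds for any clustering of $N$ points of $\mathbb R^d$ into $M$ cells with $M\to\infty$, $M/N\to0$ and distortion at most $M^{-2/d+o(1)}$. This covers optimal $k$-means when the density has a finite moment of order above two. For Gaussian kernels and fixed partitions with widths in a shrinking interval $[u,v]$, a consistent choice of $\gamma$ is guaranteed if and only if $\log u/\log v\to1$. For bounded, compactly supported densities, under further assumptions, we also obtain the worst-case order of the error and convergence in relative entropy.

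## 1 Introduction

A probability model used for classification or compression is consulted about events that the model itself helps to define. A decision region, for example, is known only after training. Accuracy on each set chosen beforehand is therefore not enough. One needs accuracy on all sets at once, which is convergence in total variation.

Popat and Picard [1] estimate a density by clustering the learning sample and fitting a product kernel to each cell. The weight, center and widths of the kernel come from the cell's population, mean and standard deviations. All widths are then multiplied by one empirically chosen factor $\gamma$.

Their Proposition 1 concerns a bounded continuous density, a prescribed sequence of partitions with shrinking diameters, and a single set with negligible boundary. It states that the estimated probability of that set converges in probability, when the sample size grows first and the partition is refined afterwards. The proof takes kernels of finite support and shrinks them until each lies inside its cell. It leaves aside Gaussian kernels, overlapping kernels and partitions learned from the sample, all of which are used in practice.

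This paper covers those three features and proves convergence in total variation. Shrinking diameters turn out to be insufficient for this stronger conclusion. A small $\gamma$ leaves ripples between the kernel centers. A large $\gamma$ removes the ripples, but wide kernels then spill mass onto regions of narrow kernels, and the mass is not returned. We construct arbitrarily fine partitions on which every $\gamma$ fails.

The positive results rest on the fact that this spilling can be serious only for a limited range of $\log\gamma$. Suppose that the cell widths are near $e^{-L}$ and that their logarithms have spread $W$. We prove the following.

1. If $W/L\to0$, and the reference width $e^{-L}$ tends to zero without falling below $N^{-1/d}$, then a data-based $\gamma$ gives almost sure convergence for every density and kernel (Proposition 1).
2. Clusterings with $M\to\infty$, $M=o(N)$ and distortion at most $M^{-2/d+o(1)}$ satisfy this condition. Under stronger assumptions, including a bounded density of bounded support, the Gaussian model also converges in relative entropy (Proposition 2).
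3. For Gaussian kernels the condition is sharp in the worst case over partitions. So is the error bound $\sqrt{(1+W)/L}$, which we prove for regular densities (Propositions 1, 3 and 4).

### 1.1 Terms and notation

Let $X_1,X_2,\dots$ be independent with law $P$ and probability density function (PDF) $f$ on $\mathbb R^d$. Let $P_N$ be the empirical law of the first $N$ points. For vectors, $|\cdot|$ is the maximum norm and $\circ$ is the coordinatewise product. Logarithms are natural. Constants $c,C>0$ may change from line to line.

A *clustering* is any division of $X_1,\dots,X_N$ into nonempty cells. It may depend on the data in any measurable way and may be randomized. The cell containing $X_n$ has index $m(n)$. Cell $m$ holds a fraction $w_m$ of the points. Its empirical distribution has mean $\mu_m$ and coordinate standard deviations $\sigma_m=(\sigma_{m,1},\dots,\sigma_{m,d})$, called its *widths*. The *distortion* is the $k$-means objective
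$$D=\sum_m w_m\sum_{i=1}^d\sigma_{m,i}^2 .$$

A *kernel* is any PDF $K$ on $\mathbb R^d$. Put $K_s(x)=K(x_1/s_1,\dots,x_d/s_d)/\prod_i s_i$, and write $K_t$ when all $s_i$ equal $t$. The cluster-based model is
$$\tilde f_\gamma(x)=\sum_m w_mK_{\gamma\sigma_m}(x-\mu_m).\tag{1.1}$$
For standard Gaussian $K$, this is the model (2.1)–(2.2) of [1].

To allow zero widths, let $\tilde P_\gamma$ be the law of $\mu_m+\gamma\sigma_m\circ Z$, where $m$ is drawn with probability $w_m$ and $Z\sim K$ independently. Cells with a zero width form the singular part of $\tilde P_\gamma$ and are omitted from (1.1). The error in total variation is
$$\mathcal E(\gamma)=\sup_{V\text{ Borel}}|\tilde P_\gamma(V)-P(V)|=\int(f-\tilde f_\gamma)_+ .$$
In particular, $\|f-\tilde f_\gamma\|_1\le2\mathcal E(\gamma)$.

We call $f$ *regular* if it is bounded, has bounded support, and satisfies $\|f(\cdot+z)-f\|_1\le C|z|^\alpha$ for some $\alpha\in(0,1]$. The uniform density on a cube is regular.

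### 1.2 Histograms, kernel estimates, and mixtures

Two lines of work are closest to ours. Lugosi and Nobel [2] proved strong $L_1$ consistency of histograms on data-dependent partitions, under conditions on the complexity and the diameters of the cells. A histogram keeps the mass of each cell inside that cell, so spilling does not arise. Devroye [3] gave sufficient conditions for $L_1$ convergence in probability when each observation has its own scalar bandwidth, and applied them to nearest-neighbor bandwidths. In (1.1) each kernel has $d$ widths, and our hypotheses allow these to jump by unbounded factors between adjacent cells.

Much faster rates than ours are known for mixtures fitted by other rules, such as penalized likelihood [4] and weighted coresets with a common bandwidth [5]. Nguyen [6] studies when some sequence of finite Gaussian mixtures approximates $f$ in relative entropy. None of these results applies to kernels whose parameters are dictated by cell moments. We know of no earlier proof that (1.1), built on $k$-means cells, converges in total variation.

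We use histograms as a tool. Let $H_r$ be the histogram on the grid of cubes of side $r$. The following facts hold for every $f$ [7, Ch. 2–3]:

- $\|\mathbb EH_r-f\|_1\to0$ as $r\to0$.
- For fixed $r$, $\|H_r-\mathbb EH_r\|_1\to0$ almost surely (a.s.).
- For deterministic $r\to0$ with $Nr^d\to\infty$, $\|H_r-f\|_1\to0$ a.s.

If $f$ has bounded support and $r=r_N\le1$ is deterministic, then a.s., for all large $N$,
$$\|H_r-\mathbb EH_r\|_1\le C(Nr^d)^{-1/2}+2\sqrt{(\log N)/N}.\tag{1.2}$$
Indeed, the first term bounds the mean by the Cauchy–Schwarz inequality. By McDiarmid's inequality, the excess over the mean is larger than the second term with probability at most $N^{-2}$. For regular $f$ we also have
$$\|\mathbb EH_r-f\|_1\le r^{-d}\int_{|z|\le r}\|f(\cdot+z)-f\|_1\,dz\le Cr^\alpha.\tag{1.3}$$

## 2 Asymptotic properties

### 2.1 Convergence on fixed sets

For a fixed set, the restrictions in [1] are easily removed. *Let $f$, $K$ and the clusterings be arbitrary, and suppose that $(1+\gamma^2)D\to0$ a.s. Then a.s. $\tilde P_\gamma(V)\to P(V)$ for all Borel sets $V$ with $P(\partial V)=0$.* Since $D$ is at most the largest squared cell diameter, this covers shrinking cells with fixed $\gamma$.

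To prove it, fix the data and draw $n$ uniformly from $\{1,\dots,N\}$. The vectors $\mu_{m(n)}-X_n$ and $\gamma\sigma_{m(n)}$ have mean squared Euclidean lengths $D$ and $\gamma^2D$. Hence $\mu_{m(n)}+\gamma\sigma_{m(n)}\circ Z-X_n\to0$ in probability. Since $P_N\to P$ weakly a.s., so does $\tilde P_\gamma$. The portmanteau theorem finishes the argument.

### 2.2 Convergence in total variation

Take a reference width $h\in(0,1)$ and define
$$L=\log\frac1h,\qquad \ell_{m,i}=\log\frac{\sigma_{m,i}}h,\qquad W^2=\sum_mw_m\min(|\ell_m|,L)^2 ,$$
with $|\ell_m|=\infty$ if a width vanishes. Let $\beta(v)$ be the total weight of the cells with $|\ell_m|>v$. For $0<\epsilon<1$,
$$\epsilon^2\beta(\epsilon L)\le (W/L)^2\le\epsilon^2+\beta(\epsilon L).\tag{2.1}$$
Thus $W/L\to0$ means that, for each $\epsilon$, all but a vanishing fraction of the points lie in cells with widths between $h^{1+\epsilon}$ and $h^{1-\epsilon}$.

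We bound the logarithmic average of the error,
$$\bar{\mathcal E}=\frac1L\int_1^{1/h}\mathcal E(\gamma)\,\frac{d\gamma}\gamma .$$
When it is small, most values of $\log\gamma$ in $[0,L]$ are good.

One good value can be found by a standard minimum-distance device, which we call the *pilot rule*. Put $r=N^{-1/(2d)}$. Choose $\hat\gamma$ in a set $\Gamma$ so as to minimize, to within $1/N$, the total variation distance between $\tilde P_\gamma$ and $H_r$. The triangle inequality gives
$$\mathcal E(\hat\gamma)\le\inf_{\gamma\in\Gamma}\mathcal E(\gamma)+\|H_r-f\|_1+1/N.\tag{2.2}$$
Unless stated otherwise $\Gamma=[1,\infty)$, so the rule does not need to know $h$.

**Proposition 1.** *Let $h=h_N$ be deterministic, with $h\to0$ and $Nh^d\ge1$.*

*(a) Let $f$ and $K$ be arbitrary PDFs. If the clusterings satisfy $W/L\to0$ a.s., then $\bar{\mathcal E}\to0$ a.s., and*
$$\sup_V|\tilde P_{\hat\gamma}(V)-P(V)|\to0\quad\text{a.s.}$$

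*(b) Let $f$ be regular and let $K$ be a Schwartz function, such as the Gaussian. There is $C=C(f,K)$ such that a.s., for all large $N$ and for all clusterings simultaneously,*
$$\bar{\mathcal E}\le C\sqrt{\frac{1+W}{L}} .$$

The proof is in Appendix B and rests on an inequality proved in Appendix A. The main estimate is deterministic, which is why no bound on the complexity of the clustering rule is needed.

### 2.3 Partitions obtained by clustering

Low distortion prevents many points from lying in wide cells. It also prevents many from lying in thin cells, since those cells together would have too little volume. This gives a criterion involving only the $k$-means objective.

**Proposition 2.** *Let the clusterings have at most $M=M_N$ cells, where $M$ is deterministic, $M\to\infty$ and $M/N\to0$. Put $h=M^{-1/d}$ and $\rho=\max(1,M^{2/d}D)$.*

*(a) If $\log\rho/\log M\to0$ a.s., then $\bar{\mathcal E}\to0$ and $\mathcal E(\hat\gamma)\to0$ a.s., whatever the PDFs $f$ and $K$.*

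*For the remaining parts, assume that $f$ is bounded with bounded support, that $\sup_N\rho<\infty$ a.s., and that $M\le N^{1-\delta}$ for some $\delta\in(0,1)$.*

*(b) If $f$ is regular and $K$ is a Schwartz function, then $\bar{\mathcal E}$ and $\mathcal E(\hat\gamma)$ are $O((\log M)^{-1/2})$ a.s.*

*(c) Let $K$ be standard Gaussian, and put*
$$\theta=\frac{\delta}{16(d+3)},\qquad \Gamma=\{e^{k/L}:k\in\mathbb Z\}\cap[h^{\theta-1},h^{-1}].$$
*The pilot rule on $\Gamma$ gives $\int f\log(f/\tilde f_{\hat\gamma})\to0$ a.s. If instead $\gamma\in\Gamma$ maximizes the likelihood of a second, independent sample of size $N$, then $\mathcal E(\gamma)\to0$ in probability.*

The proof is in Appendix C.

The hypothesis on $\rho$ is mild. When $f$ has bounded support, as in [1], a uniform grid with at most $M$ cubes has $D=O(M^{-2/d})$. So $\rho$ is bounded for optimal $k$-means, for every constant-factor approximation to it, and for any number of Lloyd iterations started from the grid.

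For unbounded support we use Pierce's lemma [8, Cor. 6.7]. For $\eta>0$ and all large $M$, it bounds the optimal distortion of any law $Q$ by $C_{d,\eta}(1+\int|x|^{2+\eta}dQ)M^{-2/d}$. Taking $Q=P_N$ shows that $\rho$ is a.s. bounded for optimal or constant-factor $k$-means whenever $\mathbb E|X_1|^{2+\eta}<\infty$.

### 2.4 Example: cells of two sizes

The limits of the method appear already for the uniform density.

**Proposition 3.** *Let $f$ be uniform on $[0,1]^d$ and let $K$ be standard Gaussian. Let $B\ge8$ be even, let $J\ge3$ be odd, and put $b=B^{1-J}/2$. The following hold with an absolute constant $c>0$.*

*(a) There is a partition of $[0,1]^d$ into cubes of sides $b$ and $b/B^2$, each size filling half the volume, for which*
$$\liminf_{N\to\infty}\ \inf_{\gamma>0}\mathcal E(\gamma)\ge c/\sqrt J\quad\text{a.s.}$$

*(b) For each prescribed $\gamma>0$ there is such a partition with $\liminf_N\mathcal E(\gamma)\ge c$ a.s.*

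With $J$ fixed and $B\to\infty$, part (a) gives partitions with shrinking diameters for which no choice of $\gamma$ is consistent.

With $h=b/\sqrt{12}$, we have $W\to\sqrt2\log B$ and $(J-1)\log B\le L\le J\log B$. The lower bound is then of order $\sqrt{(1+W)/L}$, which matches Proposition 1(b).

With $B=8$, the quantity $\rho$ is bounded and $\log M$ is of order $J$. Letting $J$ grow slowly with $N$ shows that the rate in Proposition 2(b) cannot be improved under its hypotheses. Part (b) shows that, even then, $\gamma$ must be allowed to depend on the partition.

We can now say exactly which bounds on the widths make the conclusion of [1] uniform over sets. Let $0<u_j\le v_j\to0$. Call a fixed finite partition *$j$-admissible* for $f$ if, in every cell of positive probability, the conditional standard deviations of all coordinates lie in $[u_j,v_j]$.

**Proposition 4.** *For the standard Gaussian kernel, the following are equivalent.*

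*(i) $\log u_j/\log v_j\to1$.*

*(ii) For every PDF $f$ and every $\delta>0$ there is $j'$ such that, for $j>j'$, every $j$-admissible partition satisfies*
$$\lim_{N\to\infty}\operatorname{Prob}\Big\{\inf_{\gamma>0}\ \sup_V|\tilde P_\gamma(V)-P(V)|>\delta\Big\}=0 .$$

Propositions 3 and 4 are proved in Appendix D.

## 3 Discussion

Appendix B of [1] computes the ripple on a regular one-dimensional grid and concludes that $\gamma$ should exceed one. Unequal cells add a second source of error, which is not monotone in $\gamma$. Our results support the empirical tuning recommended in [1], provided that the search range grows with the number of cells.

The results have several limits. We prove no distortion bound for the particular splitting (LBG) algorithm used in [1]. For densities of bounded support, the hypothesis can be enforced by also running Lloyd's algorithm from a grid and keeping the better clustering. The partitions of Proposition 3 have distortion of the optimal order but are not claimed to minimize it, so exact $k$-means may converge faster. Our constants grow quickly with $d$. Finally, Appendix A uses the fact that the kernels are scaled along the coordinate axes, and it does not cover full covariance matrices.

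## 4 Conclusions

With a tuned factor $\gamma$, the cluster-based model converges almost surely in total variation, for every density and kernel, whenever $M\to\infty$, $M/N\to0$ and $D\le M^{-2/d+o(1)}$. For Gaussian kernels on general partitions, small cells alone do not suffice. In the worst case, convergence is decided by the ratio between the spread of the logarithmic widths and their size.

## A An inequality for the parameter $\gamma$

Let $K$ be a Schwartz function, let $a\in L^1\cap L^2$, and let $\ell:\mathbb R^d\to\mathbb R^d$ be bounded and measurable. With the exponential taken coordinatewise, define
$$T^\ell_ta(x)=\int a(y)K_{te^{\ell(y)}}(x-y)\,dy .$$
Thus $T^0_ta=K_t*a$. For a family $F=(F_t)_{t>0}$, put $\|F\|_*^2=\int_0^\infty\|F_t\|_2^2\,dt/t$.

**Lemma.** *There is $C=C(d,K)$ such that*
$$\|T^\ell a-T^0a\|_*^2\le C\,\|a\|_2\,\big\||\ell|\,a\big\|_2 .$$

No continuity of $\ell$ is assumed. Summing energy over scales is the idea behind the Littlewood–Paley square function [9]. Step 1 uses the classical dyadic argument of Rademacher and Menshov [10].

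*Proof. Step 1: changing one coordinate.* Let $p,q:\mathbb R^d\to\mathbb R^d$ be measurable and agree except in coordinate $i$, with $|p_i-q_i|\le\lambda$. Suppose that each of their coordinates takes at most $2^n$ values. We claim that
$$\|T^pa-T^qa\|_*\le C(n+1)^{d-1}\lambda^{1/2}\|a\|_2.\tag{A.1}$$

Write $\mathcal Fg(\xi)=\int g(y)e^{-\mathrm i\xi\cdot y}dy$, and put
$$\kappa(z)=(-1)^d\Big(\prod_k\operatorname{sign}z_k\Big)\,\partial_1\cdots\partial_d\mathcal FK(z).$$
Then $\kappa\in L^1$. If no coordinate of $\zeta$ vanishes, integrating outward in each coordinate gives
$$\mathcal FK(\zeta)=\int\kappa(z)\prod_k\mathbf 1\{0<\zeta_k/z_k\le1\}\,dz .$$
Also,
$$\mathcal F(T^p_ta)(\xi)=\int a(y)e^{-\mathrm i\xi\cdot y}\,\mathcal FK(te^{p(y)}\circ\xi)\,dy .$$

For $u\in\mathbb R$ set $a_u=a\,(\mathbf 1\{p_i\le u\}-\mathbf 1\{q_i\le u\})$, so that
$$\int_{\mathbb R}\|a_u\|_2^2\,du\le\lambda\|a\|_2^2.\tag{A.2}$$
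By Fubini's theorem, $\mathcal F(T_t^pa-T_t^qa)(\xi)=\int\kappa(z)\Phi_z(t,\xi)\,dz$. Here $\Phi_z=0$ unless $z$ and $\xi$ lie in the same open orthant, in which case
$$\Phi_z(t,\xi)=\mathcal F\Big(a_{u_i}\prod_{k\ne i}\mathbf 1\{p_k\le u_k\}\Big)(\xi),\qquad u_k=\log\frac{z_k}{t\xi_k}.$$
For fixed $z$ and $\xi$, the substitution $t\mapsto u_i$ turns $dt/t$ into Lebesgue measure. Therefore
$$\int_0^\infty|\Phi_z(t,\xi)|^2\frac{dt}t\le\int_{\mathbb R}\ \sup_{(v_k)_{k\ne i}}\Big|\mathcal F\Big(a_u\prod_{k\ne i}\mathbf 1\{p_k\le v_k\}\Big)(\xi)\Big|^2du .\tag{A.3}$$

Rank the values of each $p_k$ in increasing order, and group the ranks $1,\dots,2^n$ into dyadic blocks. Every initial segment is a disjoint union of at most $n+1$ blocks, and every rank belongs to $n+1$ blocks.

Let $I$ range over the choices of one block for each $k\ne i$. Let $Y_I$ be the set of $y$ whose ranks lie in the chosen blocks. By the Cauchy–Schwarz inequality, the supremum in (A.3) is at most
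$$(n+1)^{d-1}\sum_I|\mathcal F(a_u\mathbf 1_{Y_I})(\xi)|^2 .$$
Each $y$ lies in $(n+1)^{d-1}$ of the sets $Y_I$. Plancherel's theorem and (A.2) now give, for every $z$,
$$\iint|\Phi_z(t,\xi)|^2\,\frac{dt}t\,d\xi\le(2\pi)^d(n+1)^{2(d-1)}\lambda\|a\|_2^2 .$$
Minkowski's integral inequality in $z$ proves (A.1), with $C=\|\kappa\|_1$.

*Step 2: the case $|\ell|\le S$.* Obtain $\ell^{(j)}$ by rounding each coordinate of $\ell$ toward zero to a multiple of $2^{1-j}S$. Then $\ell^{(0)}=0$, each coordinate of $\ell^{(j)}$ takes at most $2^{j+1}$ values, and $|\ell^{(j)}-\ell^{(j-1)}|\le2^{1-j}S$.

Pass from $\ell^{(j-1)}$ to $\ell^{(j)}$ one coordinate at a time, and apply (A.1) to each change. By dominated convergence, $\mathcal F(T_t^{\ell^{(j)}}a)\to\mathcal F(T_t^\ell a)$ pointwise. Fatou's lemma yields
$$\|T^\ell a-T^0a\|_*\le Cd\sum_{j\ge1}(j+2)^{d-1}(2^{1-j}S)^{1/2}\|a\|_2\le CS^{1/2}\|a\|_2.\tag{A.4}$$
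Only the values of $\ell$ on $\{a\ne0\}$ matter here.

*Step 3: the general case.* We may assume that $\||\ell|a\|_2>0$. Put $S=\||\ell|a\|_2/\|a\|_2$. Split $a$ into its restrictions $a^{(0)}$ to $\{|\ell|\le S\}$ and $a^{(k)}$ to $\{2^{k-1}S<|\ell|\le2^kS\}$, for $k\ge1$. Then $\|a^{(k)}\|_2\le2^{1-k}\|a\|_2$ for all $k\ge0$. By linearity and (A.4),
$$\|T^\ell a-T^0a\|_*\le C\sum_{k\ge0}(2^kS)^{1/2}2^{1-k}\|a\|_2\le CS^{1/2}\|a\|_2 .$$
Squaring completes the proof. ∎

## B Proof of Proposition 1

For an integer $R\ge1$, put $\Omega=[-R,R]^d$ and $A=\{x\in\Omega:f(x)\le R\}$. Let $K$ be a Schwartz PDF, and set
$$\epsilon=\sqrt{(1+W)/L},\qquad r=he^{\sqrt L}.$$
We first show that, for every $h\in(0,1)$, every sample and every clustering,
$$\bar{\mathcal E}\le C\epsilon+2P(A^c)+\|H_r-f\|_1+\sup_{0<t\le e^{-\sqrt L}}\|K_t*f-f\|_1,\tag{B.1}$$
where $C=C(d,K,R)$. Since $\bar{\mathcal E}\le1$, we may assume that $\epsilon<1/4$.

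*Replacing the sample by a function.* Put $\Delta=\epsilon L$, so that $\sqrt L\le\Delta<L/4$. Call cell $m$ *retained* if $|\ell_m|\le\Delta$. The other cells have total weight at most $W^2/\Delta^2\le\epsilon^2$.

Divide each occupied cube of the histogram grid into Borel sets of equal volume, one set $E_n$ for each point $X_n$ in that cube. Then $\int_{E_n}H_r=1/N$, and $|y-X_n|\le r$ on $E_n$. If $m(n)$ is retained, define on $E_n$
$$a=\min(f,H_r)\mathbf 1_A,\qquad \ell=\ell_{m(n)} .$$
Elsewhere put $a=0$ and $\ell=0$. Since $0\le a\le\min(f,H_r,R)$,
$$\|f-a\|_1\le\|H_r-f\|_1+P(A^c)+\epsilon^2,\qquad\|a\|_2^2\le R,\qquad\big\||\ell|a\big\|_2^2\le RW^2.\tag{B.2}$$

*Moving the kernels to the cell means.* Let $3\Delta\le\log\gamma\le L-\Delta$ and put $t=\gamma h$. Then $t\le e^{-\sqrt L}$ and $te^{\ell_m}=\gamma\sigma_m$. Summing over the points of retained cells, define
$$g=\sum_n\Big(\int_{E_n}a\Big)K_{\gamma\sigma_{m(n)}}(\cdot-\mu_{m(n)}) .$$
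Then $g\le\tilde f_\gamma$. For any $s$, $y$ and $\mu$,
$$\|K_s(\cdot-y)-K_s(\cdot-\mu)\|_1\le\sum_i\|\partial_iK\|_1\,|y_i-\mu_i|/s_i .$$
Within a retained cell, the average of $|X_{n,i}-\mu_{m,i}|/\sigma_{m,i}$ is at most one, and $r/\sigma_{m,i}\le e^{\sqrt L+\Delta}\le e^{2\Delta}$. Consequently
$$\|g-T_t^\ell a\|_1\le C(1+e^{2\Delta})/\gamma\le Ce^{-\sqrt L}\le C\epsilon.\tag{B.3}$$

*Averaging over $\gamma$.* We have $\mathcal E(\gamma)\le\int(f-g)_+\le P(A^c)+\int_\Omega|f-g|$. Insert $K_t*f$, $K_t*a$ and $T_t^\ell a$ between $f$ and $g$ to obtain
$$\mathcal E(\gamma)\le P(A^c)+\|f-K_t*f\|_1+\|f-a\|_1+(2R)^{d/2}\|T_t^0a-T_t^\ell a\|_2+\|T_t^\ell a-g\|_1 .$$
The functions $a$ and $\ell$ do not depend on $\gamma$. By the Cauchy–Schwarz inequality, the Lemma and (B.2),
$$\frac1L\int_h^1\|T_t^0a-T_t^\ell a\|_2\frac{dt}t\le L^{-1/2}\|T^\ell a-T^0a\|_*\le C\sqrt{RW/L}.$$
The omitted values of $\log\gamma$ form a fraction $4\epsilon$ of $[0,L]$, and $\mathcal E\le1$ there. Together with (B.2) and (B.3), this proves (B.1).

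*Part (a).* Here $r\to0$ and $Nr^d\ge e^{d\sqrt L}\to\infty$, so $\|H_r-f\|_1\to0$ a.s. The last term of (B.1) tends to zero because $K_t$ is an approximate identity. Hence $\limsup\bar{\mathcal E}\le2P(A^c)$ a.s. Letting $R\to\infty$ proves the claim for Schwartz kernels.

Any PDF $K$ is an $L_1$ limit of Schwartz PDFs $K'$. Replacing $K$ by $K'$ changes $\mathcal E(\gamma)$ by at most $\|K-K'\|_1$, for all $\gamma$ and all clusterings. So $\bar{\mathcal E}\to0$ a.s. for every $K$. The statement about $\hat\gamma$ follows from (2.2).

*Part (b).* Choose $R$ with $P(A^c)=0$. The last term of (B.1) is $O(e^{-\alpha\sqrt L})$. By (1.2), (1.3) and $dL\le\log N$, the histogram term is at most $CL^{-1/2}$ for all large $N$, a.s. Neither term depends on the clustering. ∎

## C Proof of Proposition 2

Here $L=(\log M)/d$, and $Nh^d\ge1$ for large $N$. Let $R$, $\Omega$ and $A$ be as in Appendix B.

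*Unions of boxes.* Consider all unions $U$ of at most $M$ closed axis-parallel boxes with corners in $M^{-2}\mathbb Z^d\cap\Omega$. There are at most $M^{C_1M}$ of them, with $C_1=C_1(d,R)$. Put
$$\tau=(C_1M\log M+2\log N)/N,\qquad p=P(U\cap A),\qquad q=P_N(U\cap A).$$
Chernoff's bound states that $\operatorname{Prob}\{q\ge x\}\le(ep/x)^{Nx}$ for $x>p$. Hence $q\log(q/(ep))>\tau$ with probability at most $e^{-N\tau}$. By the union bound and the Borel–Cantelli lemma, a.s. this happens for no $U$ once $N$ is large. Since $p\le R\operatorname{vol}(U)$, we then have
$$P_N(U\cap A)\le e^{1+\lambda}R\operatorname{vol}(U)+\tau/\lambda\qquad\text{for all such }U\text{ and all }\lambda>0.\tag{C.1}$$

*Widths.* Let $0<v\le L$ and $s=v/(d+3)$, so that $e^{-4s}\ge1/M$. By Markov's inequality, the cells with some width above $he^s$ have total weight at most $\rho e^{-2s}$.

Any other cell with $|\ell_m|>v$ has a width below $he^{-(d+3)s}$, and therefore satisfies $\prod_i\sigma_{m,i}\le e^{-4s}/M$. By Chebyshev's inequality, the box with center $\mu_m$ and half-sides $\sqrt{2d}\,\sigma_{m,i}$ contains at least half of the points of that cell. These boxes have total volume at most $Ce^{-4s}$.

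Intersect the boxes with $\Omega$ and enlarge them to lattice boxes. This adds volume at most $C/M\le Ce^{-4s}$. Applying (C.1) with $\lambda=2s$ gives
$$\beta(v)\le C\rho\,e^{-2v/(d+3)}+C\tau/v+2P_N(A^c),\qquad0<v\le L.\tag{C.2}$$

*Part (a).* Take $v=\epsilon L$ with $\epsilon\in(0,1)$ fixed. We have $\rho=e^{o(L)}$, and $\tau/L\to0$ because $M/N\to0$. Thus $\limsup\beta(\epsilon L)\le2P(A^c)$ a.s. Letting $R\to\infty$ and using (2.1) gives $W/L\to0$ a.s. Proposition 1(a) applies.

*Part (b).* Choose $R$ with $P(A^c)=0$. From now on we fix a sample path on which the a.s. statements hold, and constants may depend on $\sup_N\rho$. We have $\tau\le CN^{-\delta/2}\le Ce^{-\delta L/2}$. With $c_0=\delta/(d+3)$, (C.2) gives
$$\beta(v)\le Ce^{-c_0v},\qquad0\le v\le L,\tag{C.3}$$
the range $v\le1$ being trivial. Hence $W^2=\int_0^L2v\beta(v)\,dv\le C$, and Proposition 1(b) bounds $\bar{\mathcal E}$. By (1.2) and (1.3), the histogram term in (2.2) is at most a negative power of $N$. This gives the bound on $\mathcal E(\hat\gamma)$.

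*Part (c), relative entropy.* Inequality (C.3) did not use regularity, so it still holds. Some $\gamma\in[h^{\theta-1},h^{-1}]$ has $\mathcal E(\gamma)\le\bar{\mathcal E}/\theta$. Moreover $|\mathcal E(\lambda\gamma)-\mathcal E(\gamma)|\le\|K_\lambda-K\|_1$, which tends to zero as $\lambda\to1$. Part (a) and (2.2) therefore give $\mathcal E(\hat\gamma)\to0$ for the pilot rule on $\Gamma$.

Write $\gamma=\hat\gamma$ and $t=\gamma h\in[h^\theta,1]$. Since $\tilde f_\gamma/f\to1$ in $P$-probability and $f$ is bounded, it suffices to show that $Y=\log_+(1/\tilde f_\gamma)$ is uniformly integrable under $P$ for large $N$. This reduction is standard; see for example [6].

Let $1\le v\le L/4$. Call $X_n$ *good* if its cell $m$ satisfies $|\ell_m|\le v$ and $|X_{n,i}-\mu_{m,i}|\le\gamma\sigma_{m,i}$ for all $i$. Let $\nu$ be the restriction of $P_N$ to the good points. The discarded mass is at most $\beta(v)+d/\gamma^2\le Ce^{-c_0v}$.

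Since $te^{-v}\ge h^{1/2}$, some integer multiple $r$ of $h^{1/2}$ lies in $[te^{-v}/2,\,te^{-v}]$. The cubes $Q$ of the grid of side $r$ are unions of cubes of the grid of side $h^{1/2}$. Applying (1.2) to the finer grid gives
$$\sum_Q|\nu(Q)-P(Q)|\le Ch^{1/4}+Ce^{-c_0v}\le Ce^{-c_0v}.$$

If $x$ and a good point of cell $m$ lie in the same cube $Q$, then $|x_i-\mu_{m,i}|\le2\gamma\sigma_{m,i}$ for all $i$. Thus, on $Q$,
$$\tilde f_\gamma\ge c(te^v)^{-d}\nu(Q)\ge ce^{-2dv}\nu(Q)/r^d .$$
The cubes that meet $\Omega$ and have $\nu(Q)<e^{-v}r^d$ carry $P$-mass at most $(2R+2)^de^{-v}+Ce^{-c_0v}$. Therefore
$$P\{Y>C+(2d+1)v\}\le Ce^{-c_0v},\qquad1\le v\le L/4.\tag{C.4}$$

It remains to control larger values of $Y$. By (C.3), at least half of the weight belongs to kernels whose widths are within a constant factor of $t$. Their centers lie in $\Omega$, so $Y\le Ct^{-2}\le Ch^{-2\theta}$ throughout $\Omega$. The event in (C.4) with $v=L/4$ therefore contributes at most $Ch^{c_0/4-2\theta}=Ch^{c_0/8}\to0$ to $\int Y\,dP$. Together with (C.4), this proves uniform integrability. Hence
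$$0\le\int f\log(f/\tilde f_{\hat\gamma})\le\int f\log_+(f/\tilde f_{\hat\gamma})\to0.\tag{C.5}$$

*Part (c), likelihood.* We use the usual affinity bound. Condition on the learning sample and its clustering. Let $\Lambda(\gamma)$ be the product of $\tilde f_\gamma/f$ over the second sample, and fix $\eta\in(0,1)$. By (C.5) and Markov's inequality, $\Lambda(\hat\gamma)\ge e^{-N\eta^2/2}$ with probability tending to one.

If $\mathcal E(\gamma)>\eta$, then
$$\Big(\int\sqrt{f\tilde f_\gamma}\Big)^2\le\int\min(f,\tilde f_\gamma)\int\max(f,\tilde f_\gamma)\le1-\eta^2 .$$
Markov's inequality applied to $\Lambda(\gamma)^{1/2}$ shows that $\Lambda(\gamma)\ge e^{-N\eta^2/2}$ has probability at most $e^{-N\eta^2/4}$. Since $\Gamma$ has at most $L^2+1$ elements, the probability that such a $\gamma$ maximizes the likelihood tends to zero. ∎

## D Proofs of Propositions 3 and 4

*Proof of Proposition 3.* The construction uses the classical fact that each of $J$ independent votes decides the majority with probability of order $J^{-1/2}$ [11]. We assign one vote to each spatial scale.

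For $1\le j\le J$, put $\omega_j=2\pi B^{j-1}$ and $s_j(x)=\operatorname{sign}\sin(\omega_jx_1)$. Up to a null set, $s_j$ records whether the $j$th base-$B$ digit of $x_1$ is below $B/2$. So the $s_j$ are independent symmetric signs under $P$, and they are constant on the grid cubes of side $b$.

For a set $S\subset\{1,\dots,J\}$ of odd size $|S|$, let
$$G=\Big\{x\in[0,1]^d:\sum_{j\in S}s_j(x)>0\Big\}.$$
This set has volume $1/2$. Partition $[0,1]^d$ into cubes of side $b$, and subdivide those in $G$ into cubes of side $b/B^2$.

We claim that
$$\int_G\sin(\omega_jx_1)\,dx\ge\frac1{4\sqrt{2|S|}}\qquad(j\in S).\tag{D.1}$$
Condition on all digits of $x_1$ except the $j$th. The angle $\omega_jx_1$ then runs over $B$ equally spaced points of the circle, on which $\sin$ has mean $0$ and $\sin^2$ has mean $1/2$.

If the other signs in $S$ do not sum to zero, then $\mathbf 1_G$ is constant and the conditional mean of $\mathbf 1_G\sin(\omega_jx_1)$ vanishes. If they do sum to zero, that mean is half the mean of $|\sin|$, hence at least $1/4$. With $|S|=2k+1$, the second case has probability $\binom{2k}k4^{-k}\ge(2|S|)^{-1/2}$. This proves (D.1).

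The first coordinate of the model has characteristic function
$$\varphi(\omega)=\sum_mw_m\exp\big(\mathrm i\omega\mu_{m,1}-\gamma^2\sigma_{m,1}^2\omega^2/2\big).$$
That of $P$ vanishes at the nonzero multiples of $2\pi$, so $\mathcal E(\gamma)\ge|\varphi(\omega)|/2$ at those frequencies.

As $N\to\infty$, the weight, mean and widths of a cube of side $s$ converge a.s. to its volume, its center and $s/\sqrt{12}$. For each $\omega$, the resulting convergence of $\varphi(\omega)$ is uniform in $\gamma>0$. We use only finitely many frequencies, so we may compute with the limiting parameters.

The numbers $y_j=\gamma\omega_jb$ increase by the factor $B$, from $y_1=2\pi\gamma b$ to $y_J=\pi\gamma$. At least one of the following cases holds.

*Case 1: $6\le y_j\le6B$ for some $j$.* For $0<u\le\pi$ put
$$\psi(u)=e^{-\gamma^2u^2/24}\,\frac{u/2}{\sin(u/2)}.$$
A cube $Q$ of side $s$ contributes $\psi(\omega_js)\int_Qe^{\mathrm i\omega_jx_1}dx$ to $\varphi(\omega_j)$. The integrals over $G$ and its complement sum to zero, so
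$$\varphi(\omega_j)=\big[\psi(\omega_jb/B^2)-\psi(\omega_jb)\big]\int_Ge^{\mathrm i\omega_jx_1}dx .$$
The bracket is at least $e^{-3/(2B^2)}-(\pi/2)e^{-3/2}>1/2$. If $j\in S$, then (D.1) gives $\mathcal E(\gamma)\ge1/(16\sqrt{2|S|})$.

*Case 2: $y_J<6$.* Take $\omega=2\pi/b$. The contributions of the small cubes cancel within each subdivided cube. Every large cube has $e^{\mathrm i\omega\mu_{m,1}}=-1$. Hence $|\varphi(\omega)|=\frac12e^{-\pi^2\gamma^2/6}$, and $\mathcal E(\gamma)\ge e^{-6}/4$.

*Case 3: $y_1>6B$.* Then $\gamma b/\sqrt{12}>2.2$. For all large $N$, uniformly over such $\gamma$, the kernel of every large cube has standard deviation above $2$ in the first coordinate. It therefore puts mass less than $1/5$ on $[0,1]^d$. The total weight of these kernels tends to $1/2$, so $\mathcal E(\gamma)\ge1/4$.

For part (a), take $S=\{1,\dots,J\}$. For part (b), take $S=\{j\}$ if Case 1 holds with index $j$, and $S=\{1\}$ otherwise. ∎

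*Proof of Proposition 4.* Assume (i). Choose $R$ with $2P(A^c)<\delta/2$, and apply (B.1) with $h=v_j$. For a fixed $j$-admissible partition, the strong law gives $\limsup_NW\le\log(v_j/u_j)$ a.s. Hence, a.s.,
$$\limsup_N\bar{\mathcal E}\le\frac\delta2+C\sqrt{\frac{1+\log(v_j/u_j)}{\log(1/v_j)}}+\|\mathbb EH_r-f\|_1+\sup_{0<t\le e^{-\sqrt L}}\|K_t*f-f\|_1 .$$
The last three terms do not depend on the partition, and they tend to zero as $j\to\infty$. This proves (ii).

If (i) fails, there is $\eta>0$ with $u_j\le v_j^{1+\eta}$ along a subsequence. Fix an odd $J\ge3$ with $2/(J-1)<\eta$. Let $B$ be the least even integer, at least $8$, with $B^{1-J}/(2\sqrt{12})\le v_j$.

In the partition of Proposition 3(a), the large cubes then have standard deviation at most $v_j$ and asymptotic to it. The small cubes have standard deviation of order $v_j^{1+2/(J-1)}$, which eventually exceeds $u_j$. So the partition is $j$-admissible for the uniform density, for all large $j$ in the subsequence. It violates (ii) for any $\delta<c/\sqrt J$. ∎
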